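# Iterative Pruning for Profit Maximization in Social Networks: Near-Quadratic Oracle Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**—The profit of a viral marketing campaign is submodular but can be negative. Tang, Tang and Yuan prune the search space to an interval $[A^*,B^*]$ and obtain a $(1/2)$-approximation whenever the profits of its endpoints have a non-negative sum. Pruning raises the number of oracle queries on $n$ nodes from $O(n)$ to $O(n^2)$. We show that this increase is nearly unavoidable for randomized algorithms that access the diffusion only through an oracle. In the general threshold model with submodular activation functions, every constant-factor approximation under their condition needs $\Omega(n^2/\log^2 n)$ queries. With polynomially many queries, it needs $\Omega(n/\log n)$ adaptive rounds. In the same model, with exact real values of exponential range, finding the optimum needs $\Omega(n^2/\log^3 n)$ queries even when $A^*=B^*$. In the triggering model, computing the pruned interval has query complexity $\Theta(n^2)$.

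**Index Terms**—Viral marketing, profit maximization, submodular maximization, query complexity

## 1 Introduction

A company that advertises through a social network pays some seed users and earns a benefit from everyone they influence. The resulting profit $\phi$ is submodular under common diffusion models. If seeding the whole node set $V$ makes no loss, the double greedy algorithm [2] obtains half of the optimal profit in expectation, using $O(n)$ evaluations of $\phi$, where $n=|V|$.

Seeding everybody usually does make a loss. Tang, Tang and Yuan [1] therefore begin by repeatedly accepting nodes that must be in an optimal solution and discarding nodes that cannot be. This leaves an interval $[A^*,B^*]$, on which double greedy keeps its guarantee provided that
$$\phi(A^*)+\phi(B^*)\ge 0. \tag{1}$$
Their method works for every submodular diffusion model and treats influence estimation as a black box. However, the bound they obtain for pruning is $O(n^2)$ evaluations [1, Section 4.4].

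One might hope to test many nodes with one query, to skip iterations, or to reach a good solution without finding the interval. We show that, at this level of generality, such ideas can save only logarithmic factors. All of the following bounds hold for randomized oracle algorithms and need no complexity assumption.

- In the general threshold model with submodular activation functions, any constant-factor approximation under (1) needs $\Omega(n^2/\log^2 n)$ queries. With polynomially many queries it needs $\Omega(n/\log n)$ rounds. The hard instances have polynomially bounded benefits and costs (Theorem 1).
- In the same model, finding an optimal seed set needs $\Omega(n^2/\log^3 n)$ queries even if pruning is promised to solve the instance. These instances use exact real values of exponential range (Theorem 2).
- In the triggering model, computing $A^*$ needs $\Omega(n^2)$ queries. The bound also holds for two-layer Independent Cascade (IC) networks when only the first layer can be seeded and marginal benefits are reported with a small adversarial relative error (Theorem 3).

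Section 2 discusses earlier work, and Section 3 sets up the model. Sections 4, 5 and 6 prove the three theorems. Section 7 concludes.

## 2 Related Work

*Profit Maximization and Pruning.* Reduction rules of the kind used in [1] also appear in submodular optimization [3], [4]. Without a condition such as (1), Jin et al. [5] give a tight guarantee that depends on the benefit-to-cost ratio of the optimum. Kuhnle [6] proves hardness for a different kind of pruning, in which a small ground set must retain a good budgeted solution. We know of no earlier superlinear lower bound for any of our three tasks.

*Unconstrained Submodular Maximization.* For non-negative functions, the ratio $1/2$ takes $O(n)$ queries [2], and every smaller constant ratio takes $O(1)$ rounds [7]. Feige et al. [8] show that every larger constant ratio takes exponentially many queries. We borrow their way of hiding a set behind a function that is symmetric on typical queries. In our setting the hidden set must also remain recoverable by pruning.

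*Lower Bounds for Tractable Problems.* The closest work is that of Chakrabarty et al. [9]. For exact submodular minimization, they prove lower bounds of $\Omega(n\log n)$ deterministic queries and $\Omega(n/\log n)$ rounds. We use their idea of hidden layers of logarithmic size and, in Section 5, of geometrically decreasing scales. Their functions can be minimized with nearly linearly many queries, whereas each of our layers costs nearly linearly many. A recent paper [10] proves an $\Omega(n^{4/3})$ bound for deterministic $(1-1/e)$-approximation of monotone functions under a cardinality constraint. Pruning computes a fixed point of a monotone map, but the hypercube bounds in [11] concern an oracle for the map itself. Our Proposition 7 adapts the change-of-measure approach to adaptive sensing [12].

## 3 Problem Formulation

### 3.1 Preliminaries

Each node has a non-negative benefit and seeding cost. The profit of a seed set $S$ is $\phi(S)=\beta(S)-c(S)$, where $\beta(S)$ is the expected benefit of the activated nodes and $c(S)$ is the total cost of $S$.

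We write $S+v=S\cup\{v\}$, $S-v=S\setminus\{v\}$, $\phi(v\mid S)=\phi(S+v)-\phi(S)$ and $a_+=\max\{a,0\}$. A function $f$ is submodular exactly when all its *second differences*
$$f(S+y+z)-f(S+y)-f(S+z)+f(S),$$
for distinct $y,z\notin S$, are non-positive.

Iterative pruning [1] starts from $A_0=\emptyset$ and $B_0=V$ and sets
$$A_{t+1}=\{v:\phi(v\mid B_t-v)>0\},\qquad B_{t+1}=\{v:\phi(v\mid A_t)\ge0\}.$$
By [1, Theorem 2], for submodular $\phi$ the sets $A_t$ grow and the sets $B_t$ shrink to a fixed point $(A^*,B^*)$, and every maximizer $S^*$ satisfies $A^*\subseteq S^*\subseteq B^*$.

**Proposition 1.** *Let $\phi$ be submodular and $v\notin T$.*

*(a) If $B^*\subseteq T+v$ and $\phi(v\mid T)>0$, then $v\in A^*$.*

*(b) If $T\subseteq A^*$ and $\phi(v\mid T)<0$, then $v\notin B^*$.*

**Proof.** In (a), $\phi(v\mid B^*-v)\ge\phi(v\mid T)>0$. In (b), $\phi(v\mid B^*-v)\le\phi(v\mid T)<0$, so $v\notin A^*$. Hence $\phi(v\mid A^*)\le\phi(v\mid T)<0$. □

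### 3.2 The Oracle Model

An algorithm knows the nodes, benefits and costs. It learns about the diffusion by querying values $\phi(S)$, and its other computation is free. A *round* is a batch of queries chosen before any of them is answered. We count queries and rounds in the worst case. When the instance is random, we may fix the algorithm's random bits.

In the *general threshold model* [13], a node becomes active when a monotone function of its active in-neighbors reaches a threshold drawn uniformly from $[0,1]$. A *star instance* has a single node $o$ with incoming edges, and the activation function of $o$ is submodular.

**Proposition 2.** *Let $f$ be submodular on $V_0$, with $f(\emptyset)=0$ and $|f|\le K$. There is a star instance on $V_0+o$ whose profit is submodular and equals $f$ on subsets of $V_0$, with $o\notin B^*$. Its benefits, its costs and the profits of sets containing $o$ depend only on $K$ and $V_0$.*

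**Proof.** The function $\beta_0(S)=f(S)+2K|S|$ is monotone, submodular and at most $b=(2|V_0|+1)K$. Give each node of $V_0$ benefit $0$ and cost $2K$. Give $o$ benefit $b$, cost $2b$ and activation function $\beta_0/b$. For $S\subseteq V_0$ we have $\beta(S)=\beta_0(S)$ and $\beta(S+o)=b$, so $\beta$ is submodular. Finally, $\phi(o\mid\emptyset)<0$. □

In Sections 4 and 5 it therefore suffices to construct $f$. Throughout, $n$ is sufficiently large. We pad instances to $n$ nodes with isolated nodes of benefit $0$ and cost $1$.

## 4 Lower Bound for Approximation

Our instance has a set $X$ of *relays* and a set $Z$ of *promoters*. A large profit requires many promoters from a hidden set $Z^\circ$ and none from outside it. Pruning finds $Z^\circ$ through a chain: discarding one layer of promoters lets it accept a layer of relays, which exposes the next layer of promoters. A typical query gives information about that layer only if it contains $O(\log n)$ promoters.

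### 4.1 The Construction

Fix a constant $\kappa\ge2$ and a target ratio $\alpha\in[(\ln n)^3/n,\,1]$. Put
$$m=\lfloor (n-1)/2\rfloor,\quad \epsilon=\alpha/1600,\quad k=\lceil 8(\kappa+2)\ln n\rceil,\quad L=\ln(1+1/\epsilon),$$
$$h=\lfloor \epsilon m/(128kL)\rfloor,\qquad N=8h.$$
Then $h\ge1$, $L\ge 1$ and
$$16kNL\le\epsilon m. \tag{2}$$

Let $|X|=|Z|=m$. Each node $v\in X\cup Z$ receives an independent uniform label $\lambda(v)\in\{1,\dots,N\}$. Let $X_t$ and $Z_t$ contain the relays and promoters with labels at most $t$. Put $X^\circ=X\setminus X_{7h}$ and $Z^\circ=Z\setminus Z_{7h}$.

We describe a seed set $S$ by its *unseeded* relays $U=X\setminus S$ and its *seeded* promoters $R=S\cap Z$. Write $u=|U|/m$. Call $R$ *light* if $|R|\le k$ or $R\subseteq Z^\circ$, and *heavy* otherwise. Subsets of light sets are light.

For $u\ge0$ and $p\ge\epsilon$, let
$$\psi(u,p)=\begin{cases}u,&u\le p,\\ 2p-p^2/u,&u>p.\end{cases}$$
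Thus $0\le\psi\le u$ and $\psi<2p$. The value of a promoter $z$ is
$$a_z(U)=\begin{cases}u,&z\in Z^\circ,\\ \psi\big(u,\ \epsilon+\tfrac{2N}{m}|U\cap X_{\lambda(z)-1}|\big),&z\notin Z^\circ.\end{cases}$$
For a relay $x$, let $s_x(R)=1$ if $|R|>\epsilon m$ and, in addition, $x\in X^\circ$ or $R\cap Z_{\lambda(x)}\ne\emptyset$. Otherwise let $s_x(R)=\epsilon$. This is non-decreasing in $R$. Define
$$W(U,R)=\begin{cases}\sum_{z\in R}a_z(U)-(|R|-k)_+\,|U\setminus X^\circ|/m,&R\text{ light},\\ \sum_{x\in U}s_x(R),&R\text{ heavy}.\end{cases}$$
For light $R$ with $|R|>k$, this becomes
$$W(U,R)=\big(k|U|+(|R|-k)|U\cap X^\circ|\big)/m. \tag{3}$$
In every case $0\le W\le m$. Finally, let
$$Q(R)=|R|^2-\big(|R\cap Z^\circ|-|R\setminus Z^\circ|\big)_+^2,\qquad P(R)=(|R|-k)_+^2\,Q(R),$$
$$G(u)=\int_u^1\big(2\epsilon m+16kN\ln(1+y/\epsilon)\big)\,dy,$$
$$f(S)=W(U,R)-2mP(R)-2\epsilon|R|+G(u). \tag{4}$$

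We have $P=0$ on light sets and $P\ge1$ on heavy sets. Also $f(\emptyset)=0$ and $|f|\le3m^5$. By (2), on $[0,1]$,
$$2\epsilon m\le -G'(u)\le3\epsilon m,\qquad G''(u)=-\frac{16kN}{u+\epsilon}. \tag{5}$$

### 4.2 Submodularity and Pruning

**Proposition 3.** *The function $f$ is submodular. Moreover, for $x\in X\setminus U$,*
$$W(U+x,R)-W(U,R)\le s_x(R). \tag{6}$$

**Proof.** The function $\psi$ is continuously differentiable, with $0\le\psi_u\le1$ and $0\le\psi_p\le2$. Adding a relay to $U$ therefore raises each $a_z$ by an amount in $[0,5N/m]$. For $|R|\le k$, inequality (6) follows from $5kN/m\le\epsilon$. For larger light $R$, the increment in (3) is $k/m\le\epsilon$ if $x\notin X^\circ$, and $|R|/m\le s_x(R)$ otherwise. For heavy $R$, (6) is an equality.

We now check the three kinds of second difference.

*Two relays.* We need submodularity in $U$. If $|R|>k$, then $W$ is modular in $U$ and $G$ is concave. Suppose $|R|\le k$. Away from the line $u=p$,
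$$\psi_{uu}\le0,\qquad \psi_{pp}\le0,\qquad 0\le\psi_{up}\le 4/(u+\epsilon).$$
A relay moves the arguments of $\psi$ by $(1/m,0)$ or $(1/m,2N/m)$. Hence each second difference of $a_z$ is at most
$$\int_0^1\!\!\int_0^1\frac{16N}{m^2\,\big(u+(\sigma+\sigma')/m+\epsilon\big)}\,d\sigma\,d\sigma'.$$
By (5), the corresponding second difference of $G$ is $-k$ times this integral. The total is non-positive.

*A relay and a promoter.* We need the left side of (6) not to decrease when $z$ is added to $R$. If $R+z$ is heavy, this follows from (6) and $s_x(R)\le s_x(R+z)$. If $|R+z|\le k$, the change is $a_z(U+x)-a_z(U)\ge0$. In the remaining case $z\in Z^\circ$, and the change is $0$ or $1/m$.

*Two promoters.* Let $R'=R+z+z'$. If $R'$ is light, then on subsets of $R'$ the function $f$ is modular plus a concave function of cardinality. Suppose $R'$ is heavy.

In terms of $i=|R\cap Z^\circ|$ and $j=|R\setminus Z^\circ|$, the function $Q$ equals $4ij$ for $i\ge j$ and $(i+j)^2$ otherwise. It is continuously differentiable, with non-negative first and second partial derivatives on both pieces. So $Q$ is monotone and supermodular. With $g(r)=(r-k)_+^2$ and $r=|R|$, the second difference of $P$ is therefore at least
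$$\big(g(r+2)-g(r+1)\big)Q(R')-\big(g(r+1)-g(r)\big)Q(R).$$
This is at least $\big(g(r+2)-2g(r+1)+g(r)\big)Q(R')\ge1$. The second difference of $W$ is at most $2m$, so that of $f$ is non-positive. □

Call a labeling *regular* if $|X^\circ|$ and $|Z^\circ|$ both lie in $[m/10,m/2]$. Both have mean $m/8$, so a labeling is regular with probability $1-e^{-\Omega(m)}$.

**Proposition 4.** *For a regular labeling, $f\ge0$ throughout $[A^*,B^*]$, and $\max f\ge m/200$. If $|R|\le k$ or $R$ is heavy, then $f(S)\le(\alpha/2)\max f$.*

**Proof.** We show by induction on $t\le7h$ that $Z_t\cap B^*=\emptyset$ and $X_t\subseteq A^*$. The case $t=0$ is trivial. A promoter $z$ with label $t$ satisfies
$$f(z\mid X_{t-1})=\psi(1-|X_{t-1}|/m,\ \epsilon)-2\epsilon<0,$$
so Proposition 1(b) discards it. A relay $x\in X_t$ has $s_x(Z\setminus Z_t)=\epsilon$. By (5) and (6),
$$f\big(x\mid (X-x)\cup(Z\setminus Z_t)\big)\ge2\epsilon-\epsilon>0,$$
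so Proposition 1(a) accepts it.

Every $S\in[A^*,B^*]$ thus has $R\subseteq Z^\circ$ and $U\subseteq X^\circ$. Then $P(R)=0$ and $G(u)\ge\epsilon m\ge2\epsilon|R|$, which gives $f(S)\ge0$.

By (3), $f(Z^\circ)\ge|Z^\circ|(1/10-2\epsilon)\ge m/200$. If $|R|\le k$, then $f(S)\le k+3\epsilon m\le4\epsilon m=\alpha m/400$. If $R$ is heavy, then $f(S)\le m-2m+3\epsilon m<0$. □

### 4.3 Query and Round Complexity

**Proposition 5.** *Consider a deterministic algorithm with at most $n^\kappa$ queries. Suppose that it uses at most $4h-1$ rounds, or at most $(4h-1)\lfloor\epsilon m/(2k)\rfloor$ queries. With probability $1-O(n^{-2})$, its output has $|R|\le k$ or has $R$ heavy.*

**Proof.** Divide the run into phases. In the first case a phase is one round. In the second it consists of at most $\epsilon m/(2k)$ consecutive queries. Treat the output as a query in one further phase, so there are at most $4h$ phases.

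We simulate the oracle. At the start of phase $t$, expose all nodes with labels below $t$, together with their labels. Answer a query $(U,R)$ by (4), with the following substitutions.

- If $|R|\le k$, *probe* each $z\in R$, that is, expose whether $\lambda(z)=t$. Use the true $a_z(U)$ for $z\in Z_t$, and use $u$ for the other promoters.
- If $|R|>k$, treat $R$ as heavy and use $Q(R)=|R|^2$. Use the true $s_x(R)$ for $x\in X_{t-1}$. For the other relays, use $1$ if $|R|>\epsilon m$ and $\epsilon$ otherwise.

These answers depend only on exposed information. An answer is correct unless one of the following events occurs:

1. $|U|>\epsilon m$ and $|U\cap X_t|<|U|/(2N)$;
2. $|R|>\epsilon m$ and $R\cap Z_t=\emptyset$;
3. $|R|>k$ and $|R\cap Z^\circ|>|R|/2$.

Indeed, without event 1, the second argument of $\psi$ is at least $u$ for every promoter with label above $t$. Without event 2, the substituted $s_x(R)$ are correct. Without event 3, a set with $|R|>k$ is heavy and has $Q(R)=|R|^2$.

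Condition on everything exposed when the query is chosen. The labels remain independent. An unexposed label is uniform on $\{t,\dots,N\}$, or on $\{t+1,\dots,N\}$ after a negative probe in this phase.

Each relay lies in $X_t$ with probability at least $1/N$. By the Chernoff bound and (2), event 1 has probability at most $e^{-\epsilon m/(8N)}\le e^{-2k}$.

At most $\epsilon m/2$ promoters have been probed in this phase when the query is chosen. Every other promoter lies in $Z_t$ with probability at least $1/N$. Hence event 2 has probability at most $e^{-\epsilon m/(2N)}\le e^{-8k}$.

Each promoter lies in $Z^\circ$ with probability at most $h/(8h-t)\le1/4$. By Hoeffding's inequality, event 3 has probability at most $e^{-k/8}$.

The total failure probability is at most $3(n^\kappa+1)e^{-k/8}=O(n^{-2})$. If no event occurs, the simulated run is the true run and its output avoids event 3. □

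**Theorem 1.** *Fix $\kappa\ge2$ and let $(\ln n)^3/n\le\alpha\le1$. Suppose that a randomized algorithm makes at most $n^\kappa$ queries and has expected profit at least $\alpha\max\phi$ on every $n$-node star instance with $\phi\ge0$ throughout $[A^*,B^*]$. Then it uses*
$$\Omega\!\left(\frac{\alpha^2n^2}{\log^2n\,\log(2/\alpha)}\right)\text{ queries}\quad\text{and}\quad\Omega\!\left(\frac{\alpha n}{\log n\,\log(2/\alpha)}\right)\text{ rounds}.$$
*This holds even when all benefits and costs are $O(n^6)$ and the optimal profit is $\Omega(n)$.*

**Proof.** Realize $f$ by Proposition 2, for a random labeling conditioned on being regular. Suppose the algorithm stays within either limit of Proposition 5. By Propositions 4 and 5, its expected ratio is then at most $\alpha/2+O(n^{-2})<\alpha$, a contradiction. Substituting the parameters gives the bounds. □

**Remark.** The promise in Theorem 1 implies (1). The algorithm of [1] attains $\alpha=1/2$ with $O(n^2)$ queries and $O(n)$ rounds, so both bounds are tight up to logarithmic factors for every constant $\alpha\le1/2$. For fixed $\delta\in(0,1)$, a budget of $n^{2-\delta}$ queries guarantees a ratio of at most $n^{-\delta/2+o(1)}$.

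## 5 Lower Bound When Pruning Finds the Optimum

We next consider instances with $A^*=B^*$. Here we hide each discarded layer among nodes with random weights. The nodes to be discarded have weight zero, and a query reveals only a sum of weights.

### 5.1 The Construction

We reset the notation of Section 4. Let
$$|V_0|=m=n-1,\qquad N=16\lfloor m/(320\ln m)\rfloor,\qquad \nu=4\sqrt{\ln m}.$$
Give the nodes independent uniform labels $\lambda(v)\in\{1,\dots,N\}$. Let $C_t$ be the class with label $t$, and let $I$ be the set of nodes with even labels.

For $j=2,4,\dots,N+2$, put $w_j(v)=0$ if $v\notin I$ and $\lambda(v)<j$. Otherwise put $w_j(v)=2+\xi_{j,v}/\nu$, where the $\xi_{j,v}$ are independent standard Gaussians. With probability $1-o(1)$, all weights of the second kind lie in $[1,3]$. We then call the instance *valid*.

Let $\ell(S)$ be the least label in $I\setminus S$, or $N+2$ if that set is empty. Let $\tau(S)$ be the least label in $S\setminus I$, or $N+1$ if that set is empty. Define
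$$\rho(S)=2m\,\ell(S)+\sum_{v\in S}w_{\ell(S)}(v),\qquad \chi(S)=|\{v\in S:\lambda(v)\ge\tau(S)\}|.$$
Call $S$ *heavy* if $\chi(S)>m/2$, and *light* otherwise. With $\eta=2^{-m^2-2}$, let
$$f(S)=\begin{cases}-2^{-\rho(S)}-\eta|S|,&S\text{ light},\\ -4^{\chi(S)}+\eta|S|,&S\text{ heavy}.\end{cases}\tag{7}$$
We apply Proposition 2 to $f-f(\emptyset)$. An oracle for $f$ simulates this function with one extra query.

**Proposition 6.** *For a valid instance, $f$ is submodular and $A^*=B^*=I$.*

**Proof.** Call $v\notin S$ *dead* for $S$ if $v\notin I$ and $\lambda(v)<\ell(S)$, and *live* otherwise. A dead node remains dead for supersets, and adding it leaves $\rho$ unchanged. Adding a live node raises $\rho$ by at least $1$: either $\ell$ is unchanged, or the first term gains at least $4m$ while the sum loses at most $3m$.

We have $0\le\rho\le m^2$. So if $S+v$ is light, a dead node has gain $-\eta$, and a live node has gain in
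$$\big[\,2^{-\rho(S)-1}-\eta,\ \ 2^{-\rho(S)}-\eta\,\big]\subseteq[\eta,\infty). \tag{8}$$
Here $S$ is light too, because $\chi$ is monotone.

Call $v\notin S$ *free* for $S$ if $v\in I$ and $\lambda(v)<\tau(S)$. A free node is live and remains free for subsets. Adding it leaves $\chi$ unchanged, while adding any other node raises $\chi$ by at least $1$. A free node thus has gain exactly $\eta$ on heavy sets and at least $\eta$ on light sets.

Consider a second difference with $S'=S+y+z$. Suppose $S'$ is light. If $z$ is dead for $S+y$, then $f(z\mid S+y)=-\eta\le f(z\mid S)$. The same argument applies with $y$ and $z$ exchanged. Otherwise both nodes are live for $S$, and (8) gives
$$f(z\mid S+y)\le2^{-\rho(S)-1}-\eta\le f(z\mid S).$$

Suppose $S'$ is heavy. If $z$ is free for $S+y$, then $f(z\mid S+y)=\eta\le f(z\mid S)$, and again $y$ is symmetric. Otherwise $\chi(S+y)$ and $\chi(S+z)$ are at most $\chi(S')-1$. The second difference is then at most $-4^{\chi(S')}+2+2\cdot4^{\chi(S')-1}<0$.

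For pruning, we use induction on the label $t$. If $t$ is odd, each $v\in C_t$ has gain $-\eta$ on the union of the earlier even classes, so Proposition 1(b) discards it. If $t$ is even, each $v\in C_t$ is free for every set that avoids $v$ and the earlier odd classes, so Proposition 1(a) accepts it. □

### 5.2 Hiding a Layer

Let $q=\lfloor\gamma N/\nu^2\rfloor$, where $\gamma>0$ is a sufficiently small absolute constant.

**Proposition 7.** *Let $|F|\le m$, and let $D$ contain each element of $F$ independently with probability $p\in[1/N,2/N]$. Put $w(v)=0$ on $D$ and $w(v)=2+\xi_v/\nu$ elsewhere, with independent standard Gaussians $\xi_v$. A deterministic strategy adaptively asks for the total weights of at most $q$ subsets of $F$. With probability at least $1/2$, every queried set of size greater than $m/2$ meets $D$.*

**Proof.** We may assume $|F|>m/2$. Compare the real experiment with a *null* experiment, in which $w(v)=2+\xi_v/\nu$ for all $v$ and $D$ is drawn independently.

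A query whose indicator vector is spanned by the earlier ones has a determined answer. Pad the strategy so that exactly $q$ queries are linearly independent, and orthonormalize these in order to form the rows of a matrix $\Gamma$. The transcript is equivalent to $y=\nu\Gamma(w-2\cdot\mathbf 1)$, and row $i$ of $\Gamma$ is determined by $y_1,\dots,y_{i-1}$. In the null experiment, $y$ is a standard Gaussian vector independent of $D$.

Let $\Gamma_D$ consist of the columns indexed by $D$, and put
$$b=2\nu\Gamma\mathbf 1_D,\qquad \theta=\operatorname{tr}(\Gamma_D\Gamma_D^{\mathsf T}),\qquad \Sigma=\mathrm{Id}-\Gamma_D\Gamma_D^{\mathsf T}.$$
Fix $D$ and a transcript with $\theta\le1/2$. Its real density equals the density of $\mathcal N(-b,\Sigma)$ at $y$. Adaptivity does not affect this identity, because the conditional density of each $y_i$ involves only rows determined by the earlier answers.

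Let $r$ be the ratio of the real density to the null density. Since $\det\Sigma\le1$ and $\Sigma^{-1}\preceq \mathrm{Id}+2\Gamma_D\Gamma_D^{\mathsf T}$,
$$\ln r\ \ge\ -\langle y,b\rangle-\tfrac12\|b\|^2-\|\Gamma_D^{\mathsf T}(y+b)\|^2\ \ge\ -\langle y,b\rangle-\tfrac32\|b\|^2-2\|\Gamma_D^{\mathsf T}y\|^2.$$
In the null experiment,
$$\mathbb E\,\theta=\mathbb E\|\Gamma_D^{\mathsf T}y\|^2=pq,\qquad \mathbb E\langle y,b\rangle^2=\mathbb E\|b\|^2\le4\nu^2(pq+p^2m).$$
The identity for $\langle y,b\rangle$ holds because $b_i$ is determined by $D$ and $y_1,\dots,y_{i-1}$. All these expectations are $O(\gamma)+o(1)$. The null probability that some large queried set misses $D$ is at most $qe^{-pm/2}=o(1)$.

By Markov's inequality, with null probability at least $0.9$ we have $\theta\le1/2$ and $r\ge0.9$, and every large queried set meets $D$. This event depends only on $(D,y)$, so its real probability is at least $0.81$. □

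**Theorem 2.** *A randomized algorithm that finds an optimal seed set with probability at least $1/2$ on every real-valued $n$-node star instance with $A^*=B^*$ makes $\Omega(n^2/\log^3n)$ queries.*

**Proof.** Fix a deterministic algorithm with at most $qN/64$ queries, counting its output as a final query. We show that it outputs $I$ with probability $o(1)$. This suffices, because $qN=\Omega(n^2/\log^3n)$ and $I$ is the unique optimum of a valid instance.

We simulate the run in phases $t=1,3,\dots,N/8-1$. At the start of phase $t$, expose $C_1,\dots,C_{t-1}$ and all $w_j$ with $j<t$. Let $F$ be the set of remaining nodes, and expose $w_{t+1}$ outside $F$. On $F$, the weights $w_{t+1}$ are distributed as in Proposition 7, with $D=C_t$ and $p=1/(N-t+1)$.

A query $S$ *escapes* if $|S\cap F|>m/2$ and $S\cap C_t=\emptyset$. An escaping query ends the phase and is resubmitted in the next one. A phase also ends after $q$ answers. Every other query is answered by (7), with $\tau(S)$ replaced by $\min\{\tau(S),t\}$ and $\ell(S)$ by $\min\{\ell(S),t+1\}$. This requires only exposed information and the $w_{t+1}$-weight of $S\cap F$.

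By Proposition 7, each phase has no escape with conditional probability at least $1/2$. With probability $1-o(1)$, at least $N/64$ of the $N/16$ phases have no escape, and then the whole run is simulated.

It remains to check the answers. Replacing $\tau$ has no effect if $\tau(S)\le t$. If $\tau(S)>t$ and $S$ does not escape, then $|S\cap F|\le m/2$, so $S$ is light under either rule. In particular, every answered light set has $|S\cap F|\le m/2$.

With probability $1-o(1)$, at most $m/4$ nodes have labels at most $N/8$. In that case, every answered light set omits at least $m/4$ nodes of $F\setminus C_t$. Given the exposed information, $C_t$ and $w_{t+1}$, the queries of the phase are fixed. The nodes of $F\setminus C_t$ still lie in $C_{t+1}$ independently, each with probability at least $1/N$. Any fixed $m/4$ of them all miss $C_{t+1}$ with probability at most $e^{-m/(4N)}\le m^{-5}$.

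So, with probability $1-o(1)$, every light set answered in any phase $t$ omits a node of $C_{t+1}$. Replacing $\ell$ then has no effect, and all answers are correct. The output is either heavy or omits a node of $I$. Since $I$ is light, the output is not $I$. □

## 6 Lower Bound for Computing the Pruned Interval

In the *triggering model* [13], each node draws a random set of in-neighbors and becomes active when one of them does. Its profit functions satisfy the higher-order inequality of [1, Proposition 7]. We show that this extra structure does not make pruning cheaper.

### 6.1 The Construction

Let $d=\lfloor(n-1)/32\rfloor$ and $m=8d$. Fix $\delta\in(0,1/5]$, and put
$$\Lambda=(4d\cdot16^m/\delta)^2,\qquad H=\Lambda^{m^2-d-1/2}.$$
Choose a uniformly random sequence $\pi_1,\dots,\pi_d$ of distinct indices from $\{1,\dots,m\}$.

We first build a two-layer IC network, in which edges transmit independently. The first layer is $V_0=X\cup Y$, with $X=\{x_1,\dots,x_m\}$ and $Y=\{y_1,\dots,y_m\}$. These nodes have benefit $0$ and costs $c(x_i)=1$ and $c(y_i)=3H$. The second layer has three kinds of customer, each costing more than the total benefit of the network.

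- *Pair customer* $i$ has benefit $4H$ and edges of probability $1$ from $x_i$ and $y_i$.
- *Key customer* $t\le d$ has benefit $2$ and edges of probability $1$ from $K_t=\{x_{\pi_t},y_{\pi_1},\dots,y_{\pi_{t-1}}\}$.
- The *mask customer* has benefit $H$. Its edges from $X$ have probability $1-\Lambda^{-m}$, and its edges from $Y$ have probability $1-\Lambda^{-1}$.

For $S\subseteq V_0$, write $D=V_0\setminus S$. The expected benefits missed at the mask and key customers are
$$g_0(D)=\Lambda^{m(|D\cap X|-1)+|D\cap Y|-d-1/2},\qquad g_1(D)=2\,|\{t:K_t\subseteq D\}|.$$
Call $D$ *small* if $D\cap X=\emptyset$, or if $|D\cap X|=1$ and $|D\cap Y|\le d$. Subsets of small sets are small. We have $g_0\le\Lambda^{-1/2}$ on small sets and $g_0\ge\Lambda^{1/2}$ elsewhere. Let $\hat g_1$ equal $g_1$ on small sets and $2d$ elsewhere.

**Proposition 8.** *The mask and key customers can be replaced by one triggering customer with benefit $H+2d$ and missed benefit $g=g_0+\hat g_1$. In both networks, $A^*=\{x_{\pi_1},\dots,x_{\pi_d}\}$.*

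**Proof.** We use the Möbius characterization of coverage functions (see [14]). Put
$$\omega(T)=\sum_{D\subseteq T}(-1)^{|T\setminus D|}g(D),$$
so that $g(D)=\sum_{T\subseteq D}\omega(T)$ and $\sum_T\omega(T)=H+2d$.

The contribution of $g_0$ to $\omega(T)$ is $g_0(T)$ times the product of the mask probabilities over $T$. This is at least $4^{-m}g_0(T)$. If $T$ is small, $\hat g_1$ contributes the same amount as $g_1$, which is non-negative. Otherwise its contribution has absolute value at most $2d\cdot4^m\le4^{-m}\Lambda^{1/2}$. Hence $\omega\ge0$, and we can draw the triggering set $T$ with probability $\omega(T)/(H+2d)$.

Let $\hat A=\{x_{\pi_1},\dots,x_{\pi_d}\}$ and $\hat B=V_0\setminus\{y_{\pi_1},\dots,y_{\pi_d}\}$. In either network, all customers are discarded. Once $y_{\pi_1},\dots,y_{\pi_{t-1}}$ are discarded, $x_{\pi_t}$ has marginal benefit at least $2$ and is accepted. Then $y_{\pi_t}$ has marginal benefit at most $H+2d<3H$ and is discarded. By Proposition 1, $\hat A\subseteq A^*$ and $B^*\subseteq\hat B$.

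Conversely, each $v\in\hat B$ has $\phi(v\mid\hat A-v)>0$ because of its pair customer. Each $v\notin\hat A$ has $\phi(v\mid\hat B-v)<0$: the marginal benefit is at most $H+2d$ for $v\in Y$, and at most $\Lambda^{-1/2}$ for $v\in X\setminus\hat A$. Submodularity and induction give $A_t\subseteq\hat A$ and $B_t\supseteq\hat B$ for all $t$. □

### 6.2 Query Complexity

**Theorem 3.** *A randomized algorithm that outputs $A^*$ with probability at least $1/2$ on every $n$-node instance needs $\Omega(n^2)$ queries in each of the following settings:*

*(a) the triggering model with an exact value oracle;*

*(b) two-layer IC networks in which only the first layer $V_0$ can be seeded, with an oracle that returns $\beta(v\mid S)$ for $S+v\subseteq V_0$ up to an adversarial factor $1\pm\delta$, for any fixed $\delta>0$.*

**Proof.** (a) A *test* $(i,J)$, with $|J|\le d$, asks whether $i=\pi_t$ for some $t$ such that $\pi_1,\dots,\pi_{t-1}\in J$. If so, we call $t$ the *index* of the test. One test determines the answer to any value query in the triggering network. Seeding a customer only replaces its contribution by a known constant.

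Fix a deterministic algorithm with at most $d^2$ tests. We may assume that its output is a set $J$ of $d$ indices. Append the tests $(i,J)$ for $i\in J$, so there are at most $q'=d^2+d$ tests. If the output is correct, some positive test has index $d$.

Call a positive test a *record* if its index exceeds the indices of all earlier positive tests. A sequence $\pi$ on which the algorithm succeeds with $r$ records is determined by:

- the positions of the records in the run, with at most $\binom{q'}{r}$ choices;
- the set of record indices, with at most $2^d$ choices;
- for each other index $s$, the position of $\pi_s$ within the set of the first record whose index exceeds $s$, with at most $d^{d-r}$ choices in total.

To recover $\pi$, replay the run. Each record extends the known prefix of $\pi$, and that prefix determines the answer to every non-record test. The number of successful sequences is therefore at most
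$$2^d\sum_r\frac{(q')^r}{r!}\,d^{d-r}\le(2d)^de^{d+1}.$$
There are at least $(7d)^d$ sequences, so the success probability is at most $e(2e/7)^d=o(1)$.

(b) We may assume $\delta\le1/5$. Answer each query with the marginal benefit in the triggering network. If $D=V_0\setminus S$ is small, this is also the exact IC value. Otherwise the IC value is at least $g_0(D)/2\ge2d/\delta$. The two values differ by at most $2d$, because $0\le\hat g_1-g_1\le2d$. The answers are therefore admissible, and the argument of (a) applies with two tests per query. □

**Remark.** Pruning matches the bound in (a). On the hard instances in (b), an error of $\delta\le1/5$ changes none of its comparisons, so it still succeeds there with $O(n^2)$ queries.

## 7 Conclusion

For general submodular diffusion accessed through an oracle, the algorithm of Tang, Tang and Yuan is optimal up to logarithmic factors. Relaxing $\phi(V)\ge0$ to condition (1) raises the cost of a constant-factor approximation from at most linear to nearly quadratic. Exact optimization needs nearly quadratically many queries even when pruning solves the instance. Computing the pruned interval needs quadratically many already in the triggering model.

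These bounds do not apply to algorithms that read edge probabilities or sampled cascades directly. We leave open whether Theorems 1 and 2 extend to the triggering model, and whether their logarithmic factors can be removed.
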